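# The Complexity of Equilibrium Prices in Large-Scale Contextual Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual market derives budgets and valuations from feature vectors, so a short description can specify exponentially many buyers and goods. Ma et al. train a neural network for such markets when the buyers are numerous, and ask for an extension to many goods. We determine how hard it is to approximate the equilibrium price of a given good when contexts are generated by circuits and utilities are CES with a fixed rational exponent $\alpha\le1$. The problem is PSPACE-complete for $\alpha=1$ and for $\alpha\le-1$. For $0<|\alpha|<1$ it is complete for polynomial time with logarithmically many alternations. For $\alpha=0$ it is NP-hard and lies in the polynomial hierarchy. Polynomial-size networks that price every good exist if and only if the corresponding class has polynomial-size circuits. The lower bounds use the softplus valuations of Ma et al., in growing dimension. For $\alpha=1$ they hold with unit-norm contexts, whereas for every $\alpha<1$ such contexts admit a randomized polynomial-time algorithm. For explicitly given CES Fisher markets with binary data, we also show that approximating prices is P-complete for $\alpha\le-1$ and in NC for $|\alpha|<1$.

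## 1 Introduction

The equilibrium of a Fisher market with CES utilities solves the Eisenberg–Gale convex program [10, 11]. It can therefore be approximated in time polynomial in the number $n$ of buyers and the number $m$ of goods. This is of little help when the buyers and goods are too many to list.

Ma et al. [20] propose contextual markets as a remedy. Buyers and goods have feature vectors, which determine budgets and values. Their method, MarketFCNet, stores an approximate equilibrium in a trained model that answers queries about individual allocations and prices. Its training step does not depend on $n$, but it visits every good. The first open direction they list is the case in which the goods, or both sides of the market, are numerous.

Any method of this kind depends on a premise that comes before training: *a market with a short description should have an approximate equilibrium with a short description.* Convexity makes this plausible. We identify exactly what the premise requires when the price of every good is to be approximated.

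Table 1 summarizes the answer. Here $\Sigma_{\log}$ is alternating polynomial time with $O(\log)$ alternations, a class between the polynomial hierarchy PH and PSPACE. The exponents $1,\ 0.5,\ 0,\ -1$ tested in [20] fall into its four rows.

**Table 1.** Approximating the price of a given good, for circuit-generated contexts and softplus valuations.

| CES exponent | General contexts | Unit-norm contexts |
|---|---|---|
| $\alpha=1$ (linear) | PSPACE-complete | PSPACE-complete |
| $-1<\alpha<1,\ \alpha\ne0$ | $\Sigma_{\log}$-complete | randomized polynomial time |
| $\alpha=0$ (Cobb–Douglas) | NP-hard, in PH | randomized polynomial time |
| $\alpha\le-1$ | PSPACE-complete | randomized polynomial time |

The reason is that prices can evaluate games. A rich buyer's willingness to pay for a minor good is set by the prices of her major purchases, and the minor good is priced by its keenest buyer. On a logarithmic scale, these two effects form a max–min gate with gain $\alpha$. If $|\alpha|\ge1$, a signal survives polynomially many gates. If $0<|\alpha|<1$, it survives logarithmically many, and a contraction argument shows that no market can do more.

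Our contributions are as follows.

- We classify the price problem for every fixed rational $\alpha\le 1$ (Theorem 1).
- We give a necessary and sufficient condition for the existence of small price networks, regardless of how they are trained (Theorem 2).
- We find a threshold at $\alpha=-1$ in the parallel complexity of ordinary CES Fisher markets (Corollary 1).
- We separate linear utilities from all other exponents on unit-norm contexts. Assuming pseudorandom generators, the separation also holds for the Nash Gap of [20] (Propositions 2 and 3).

## 2 Related Works

**Large markets.** Earlier approaches to scale include abstraction [18], markets with finitely many buyers and a continuum of goods [12, 19], and quantum algorithms [15]. The contextual model, the softplus valuations and the Nash Gap are due to Ma et al. [20]. We know of no earlier complexity classification for this model. Their experiments use at most 20 goods and five-dimensional contexts, so they are consistent with our lower bounds.

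**Complexity of market equilibria.** The familiar PPAD-hardness results concern markets without a convex formulation, such as Fisher markets with piecewise-linear utilities [4]. CES *exchange* markets are tractable for $\alpha\ge-1$ [8] and PPAD-hard for $\alpha<-1$ [3]. All our markets have convex formulations, and both endpoints $\alpha=\pm1$ lie on the hard side.

**Succinct problems and parallel computation.** Succinct input is known to raise the complexity of graph problems [22] and of linear programs [21]. Running a parallel algorithm on an exponential-size instance is a standard route to PSPACE [16]. We borrow from the P-completeness proof for maximum flow [13] the idea of using geometrically separated scales to make information travel in one direction. Our new ingredients are the gate with gain $\alpha$ and its realization by contexts.

**Algorithms.** Our upper bounds adapt known tools. The map $\Psi$ below, and its linear convergence, are due to Cheung, Cole and Tao [5]. Contraction in logarithmic distance is used for markets in [9] and for matrix scaling in [6]. Lemma 2 adapts the level-set argument used for local graph density [7]. Proposition 2 parallels the dimension-free sampling bounds for entropic optimal transport [23]. Proposition 3 uses the distinction between generating a distribution and evaluating it [17].

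## 3 Contextual Market Modelling

There are $n$ buyers and $m$ divisible goods, each in unit supply. Buyer $i$ has context $b_i$ and budget $B_i=B(b_i)>0$. Good $j$ has context $g_j$, and $v_{ij}=v(b_i,g_j)>0$. Utilities are
$$u_i(\mathbf x_i)=\Big(\sum_j (v_{ij}x_{ij})^\alpha\Big)^{1/\alpha}$$
for a fixed rational $\alpha\le1$. As in [20], $\alpha=0$ means Cobb–Douglas utility with exponents proportional to $v_{ij}$. The equilibrium prices $\mathbf p^*$ are unique and positive, and they sum to $W=\sum_iB_i$ [10, 11]. Constants and degrees of polynomials may depend on $\alpha$. We write $\log$ for $\log_2$.

**Definition 1 (Succinct contextual market).** A market is described by $n$ and $m$ in binary and by Boolean circuits computing the rational vectors $b_i$ and $g_j$ from $i$ and $j$. A fixed algorithm evaluates $\ln B$ and $\ln v$ to any requested number of bits in polynomial time. It may read parameters, such as network weights, from the description. The *size* $S$ is an integer, given in unary, that bounds the description length and all $|\ln B_i|$ and $|\ln v_{ij}|$.

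We require the model to include *softplus markets*, which use the functions from the experiments of [20]:
$$B(b)=\|b\|_2,\qquad v(b,g)=\ln\big(1+e^{\langle b,g\rangle}\big).$$
A softplus market is *unit-norm* if all its contexts have Euclidean norm 1. Its budgets are then 1, and its values lie in $[0.31,1.32]$.

**Definition 2 (Price problem and price network).** An instance of $\mathrm{Price}_\alpha$ consists of a market, a good $j$, and rationals $\tau$ and $\varepsilon>0$, with $\lceil1/\varepsilon\rceil$ in unary. The task is to distinguish $\ln p_j^*\ge\tau+\varepsilon$ from $\ln p^*_j\le\tau$.

An *$\varepsilon$-accurate price network* is a ReLU network with rational weights that, for every $j$, maps the binary encoding of $g_j$ to within $\varepsilon$ of $\ln p_j^*$. Its size is its description length.

ReLU networks and Boolean circuits simulate each other with polynomial overhead. Our lower bounds apply equally to any architecture that can be evaluated in time polynomial in its size.

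We use the following characterization [2]. A language $\mathcal L$ is in PSPACE if and only if, for some polynomial-time predicate $F$,
$$w\in\mathcal L\iff\exists y_1\forall y_2\cdots\forall y_T\ F(w,y_1,\dots,y_T),\tag{1}$$
where $T$ and the block length are polynomial in $|w|$. The class $\Sigma_{\log}$ is obtained by requiring $T=O(\log|w|)$. Thus $\mathrm{PH}\subseteq\Sigma_{\log}\subseteq\mathrm{PSPACE}$.

All proofs are in Appendix A.

## 4 Complexity of Equilibrium Prices

### 4.1 Main Results

**Theorem 1.** *Fix a rational $\alpha\le1$.*

1. *If $\alpha=1$ or $\alpha\le-1$, then $\mathrm{Price}_\alpha$ is PSPACE-complete.*
2. *If $0<|\alpha|<1$, then $\mathrm{Price}_\alpha$ is $\Sigma_{\log}$-complete.*
3. *If $\alpha=0$, then $\mathrm{Price}_\alpha$ is NP-hard and lies in PH.*

*Hardness holds for softplus markets with unit budgets. For $\alpha<1$ it holds for every constant $\varepsilon$, however large. For $\alpha=1$ it holds for $\varepsilon=1/8$ and unit-norm markets.*

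Let $\mathcal C_\alpha$ denote PSPACE, $\Sigma_{\log}$ and NP in the three cases, respectively.

**Theorem 2.** *For each rational $\alpha\le1$, the following are equivalent.*

- *(a) Every market of size $S$ has an $\varepsilon$-accurate price network of size $\mathrm{poly}(S/\varepsilon)$, for every $\varepsilon\in(0,1)$.*
- *(b) Every softplus market of size $S$ has a $\frac1{20}$-accurate price network of size $\mathrm{poly}(S)$.*
- *(c) $\mathcal C_\alpha\subseteq\mathrm{P/poly}$.*

*For $\alpha=1$, statement (b) may be restricted to unit-norm markets.*

The construction behind these theorems also applies to markets without contexts.

**Corollary 1.** *Suppose all budgets and values are listed explicitly as positive rationals in binary. Approximating the price of a given good within a factor of 2 is in NC for fixed rational $|\alpha|<1$, and is P-complete for fixed rational $\alpha\le-1$.*

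### 4.2 Problem Reformulation

For $\alpha<1$, put $\rho=\alpha/(1-\alpha)$ and $\sigma=1+\rho>0$, so that $\alpha=\rho/\sigma$. Define *weights* $a_{ij}=v_{ij}^\rho$, except that $a_{ij}=v_{ij}$ when $\alpha=0$. At prices $\mathbf p$, buyer $i$ spends the fraction $f_{ij}$ of her budget on good $j$, and the total demand for that good is $D_j$, where
$$f_{ij}(\mathbf p)=\frac{a_{ij}p_j^{-\rho}}{Z_i(\mathbf p)},\qquad Z_i(\mathbf p)=\sum_l a_{il}p_l^{-\rho},\qquad D_j(\mathbf p)=\frac1{p_j}\sum_iB_if_{ij}(\mathbf p).$$
The equilibrium condition is $D_j=1$ for all $j$. Hence $\mathbf p^*$ is a fixed point of both maps
$$\Phi(\mathbf p)_j=\Big(\sum_i\frac{B_ia_{ij}}{Z_i(\mathbf p)}\Big)^{1/\sigma},\qquad \Psi(\mathbf p)_j=p_j^{-\rho}\sum_i\frac{B_ia_{ij}}{Z_i(\mathbf p)}.\tag{2}$$
Let $d(\mathbf p,\mathbf p')=\max_j|\ln(p_j/p'_j)|$. The *spread* of a positive array is its largest entry divided by its smallest. Let $R\ge2$ bound the spread of the budgets and the spread of the values. One can always take $R=e^{2S}$.

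**Lemma 1.** *Let $\alpha<1$ and $0<\varepsilon<1$. The map $\Phi$ is $|\alpha|$-Lipschitz in $d$, and for $\alpha<0$ the map $\Psi$ is 2-Lipschitz. Starting from $p_j=nB_1/m$, one comes within distance $\varepsilon$ of $\mathbf p^*$*

- *by $O(1+\log(\varepsilon^{-1}\log R))$ applications of $\Phi$, if $|\alpha|<1$;*
- *by $O(\log(R/\varepsilon))$ applications of $\Psi$ followed by one of $\Phi$, if $\alpha<0$.*

*All iterates have spread $R^{O(1)}$.*

For linear utilities we need CES prices to approximate linear prices at every good, with only polynomially large $\rho$.

**Lemma 2.** *Let $\mathbf p^*$ be the equilibrium prices of a linear market, and let $0<\varepsilon<1$. Let $\mathbf p$ be the CES equilibrium prices for the same budgets and values. There is an absolute constant $C$ such that $\rho\ge C\varepsilon^{-2}\ln^2(mR/\varepsilon)$ implies $d(\mathbf p,\mathbf p^*)\le\varepsilon$.*

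### 4.3 Markets That Evaluate Games

**Definition 3 (Layered game).** A layered game has sets of *positions* $U_0,\dots,U_T$ and sets of *moves* $Y_1,\dots,Y_T$. A move $y\in Y_t$ has a parent $\mathrm{par}(y)\in U_{t-1}$ and a nonempty set of children $\mathrm{ch}(y)\subseteq U_t$. Each *leaf* $u\in U_T$ has a value $V(u)\in\{\pm1\}$. Every other position is the parent of some move and has value
$$V(u)=\max_{y:\,\mathrm{par}(y)=u}\ \min_{z\in\mathrm{ch}(y)}\ \mathrm{sgn}(\alpha)\,V(z).$$

Let $\alpha<1$ and $\alpha\ne0$. We turn a layered game into a market with integer parameters $H,L,M$.

**Caps.** Give every original move the *cap* $\kappa_y=H$. For each $u\in U_{t-1}$, with $1\le t\le T+1$, add to $Y_t$ a *pass* move with parent $u$ and no children. Its cap is $H\,V(u)$ if $u$ is a leaf, and $-H$ otherwise. The caps supply the input. They also keep the signal from growing exponentially when $|\alpha|>1$.

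**Goods and buyers.** The goods are the positions and a numeraire, denoted $0$. The buyers are the moves and a banker. A move in $Y_t$ has budget $2^{(2t-1)L}$, and the banker has budget $2^{(2T+2)L}$. Let $N$ be the number of buyers, which is at least the number of goods.

**Weights.** The banker has weight 1 on the numeraire. A move $y\in Y_t$ has weights
$$a_{yz}=1\ \ (z\in\mathrm{ch}(y)),\qquad a_{y,\mathrm{par}(y)}=2^{-(1+2\rho)L},\qquad a_{y0}=2^{2\rho(T+1-t)L-\sigma\kappa_y}.$$
All remaining pairs are called *stray*. Their weights are arbitrary in $(0,2^{-M}]$.

**Lemma 3.** *Let $\gamma=\min\{1,|\alpha|\}$, $E=(\log N+2|\rho|+4)/\sigma$ and $\Delta\ge1$. Suppose*
$$H\ge\gamma^{-T}\big((T+1)E+\Delta\big),\qquad L\ge H+E+\log N+4,\qquad M\ge C(T+1)L,$$
*where $C$ is a sufficiently large constant depending on $\alpha$. If $\frac12\le D_j(\mathbf p)\le2$ for all goods $j$, then $V(u)\log p_u\ge\Delta$ for all $u\in U_0$.*

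Thus even prices that clear the market only within a factor of 2 reveal who wins the game. The classification comes from the factor $\gamma^{-T}$. It equals 1 when $\alpha\le-1$, and for $0<|\alpha|<1$ it is polynomial exactly when $T$ is logarithmic.

Realizing these weights by contexts, and treating $\alpha\in\{0,1\}$ separately, gives a single market for all inputs of a given length.

**Proposition 1.** *Let $\mathcal L\in\mathcal C_\alpha$. Let $\varepsilon>0$ be any constant if $\alpha<1$, and let $\varepsilon=1/8$ if $\alpha=1$. In time $\mathrm{poly}(k)$ one can construct a threshold $\tau$ and a softplus market with unit budgets that has an efficiently indexed good for each $w\in\{0,1\}^k$, such that*
$$w\in\mathcal L\Rightarrow\ln p_w^*\ge\tau+\varepsilon,\qquad w\notin\mathcal L\Rightarrow\ln p^*_w\le\tau .$$
*For $\alpha=1$ the market is unit-norm.*

## 5 Bounded Contexts and the Nash Gap

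Ma et al. evaluate a pair $(\mathbf x,\mathbf p)$ after two rescalings. Each good's allocation is scaled to sum to 1, and the prices are scaled to sum to $W$. The *Nash Gap* is then $\mathrm{NG}=\mathrm{LFW}(\mathbf p)-\mathrm{LNW}(\mathbf x)$, where
$$\mathrm{LNW}(\mathbf x)=\sum_i\frac{B_i}W\ln u_i(\mathbf x_i),\qquad\mathrm{LFW}(\mathbf p)=\sum_i\frac{B_i}W\ln\max_{\langle\mathbf p,\mathbf y\rangle\le B_i}u_i(\mathbf y).$$
They prove that $\mathrm{NG}\ge0$, with equality at equilibrium [20, Theorem 2].

For $\alpha<1$, our hard instances have values of exponential spread. With polynomial spread the problem becomes easy.

**Proposition 2.** *Fix a rational $\alpha<1$, and suppose budgets and values have spread at most a given $R\ge2$. For $0<\varepsilon<1$, a randomized algorithm running in time $\mathrm{poly}(S,R,1/\varepsilon)$ outputs networks that, with probability at least $1-2^{-S}$, approximate every $\ln p_j^*$ and every $\ln x^*_{ij}$ within $\varepsilon$. The resulting Nash Gap is at most $4\varepsilon$.*

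This covers all unit-norm markets, for which $R=5$ suffices. For $\alpha=1$, Theorem 2 rules out small price networks unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. However, the hard goods there receive an exponentially small share of the money, so the Nash Gap barely registers them. Under a cryptographic assumption, linear markets are hard for the Nash Gap too.

**Proposition 3.** *Assume that pseudorandom generators secure against polynomial-size circuits exist, and let $\alpha=1$. There are unit-norm markets of size $\mathrm{poly}(k)$ such that, for every family of price networks of size $\mathrm{poly}(k)$ and all large $k$, the output prices have Nash Gap greater than $1/10$ with every allocation.*

## 6 Conclusions and Future Work

We have characterized when the equilibrium prices of succinct CES markets can be stored in small networks. With unit-norm contexts, they can be stored and found efficiently for every fixed $\alpha<1$. For linear utilities, storing them is possible exactly when PSPACE has polynomial-size circuits.

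Our completeness results concern the price of a specified good. We have not determined the exact complexity of reaching a constant Nash Gap, which is the main open question for linear markets. Our hard instances also use designed contexts of polynomially growing dimension. It would be useful to know whether natural high-dimensional distributions, such as log-concave ones, make linear markets tractable.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Scaling budgets and prices by a common factor commutes with both maps, so we may assume $W=1$. For all $\mathbf p,\mathbf p'$,
$$|\ln Z_i(\mathbf p)-\ln Z_i(\mathbf p')|\le|\rho|\,d(\mathbf p,\mathbf p').$$
By (2), $\Phi$ has Lipschitz constant $|\rho|/\sigma=|\alpha|$, and $\Psi$ has constant $2|\rho|$. The latter is less than 2 when $\alpha<0$.

Let $A=R^{O(1)}$ be the spread of the weights. Then $\Phi(\mathbf p)$ has spread at most $A^{1/\sigma}$ for every $\mathbf p$, and hence so does $\mathbf p^*$. When $\alpha<0$, the map $\Psi$ preserves this bound, because $1+|\rho|/\sigma=1/\sigma$. The starting point is therefore at distance $O(\log R)$ from $\mathbf p^*$. For $|\alpha|<1$ the claim follows by contraction.

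Now let $\alpha<0$ and $r=-\rho\in(0,1)$. For a positive probability vector $\mathbf p$, the log-sum inequality gives
$$\mathrm{KL}(\mathbf p^*\|\Psi(\mathbf p))\le\sum_{i,j}B_if_{ij}(\mathbf p^*)\ln\frac{f_{ij}(\mathbf p^*)}{f_{ij}(\mathbf p)}=r\,\mathrm{KL}(\mathbf p^*\|\mathbf p)+\sum_iB_i\ln\frac{Z_i(\mathbf p)}{Z_i(\mathbf p^*)}.$$
We have
$$\frac{Z_i(\mathbf p)}{Z_i(\mathbf p^*)}=\sum_jf_{ij}(\mathbf p^*)\Big(\frac{p_j}{p_j^*}\Big)^r.\tag{3}$$
By the Jensen and Hölder inequalities,
$$\sum_iB_i\ln\frac{Z_i(\mathbf p)}{Z_i(\mathbf p^*)}\le\ln\sum_j(p_j^*)^{1-r}p_j^r\le0.$$
So each step multiplies the divergence by at most $r$. Since $\Psi(c\mathbf p)=\Psi(\mathbf p)$, we may take the starting point to be the uniform distribution, whose divergence is $O(\log R)$. By Pinsker's inequality, after $t$ steps,
$$\|\mathbf p-\mathbf p^*\|_1=O\big(r^{t/2}\sqrt{\log R}\big).$$

For fixed $j$, the numbers $f_{ij}(\mathbf p^*)$ have spread at most $A^2$ and budget-weighted mean $p_j^*$. Thus $f_{ij}(\mathbf p^*)\le A^2p_j^*$. Using $|x^r-1|\le|x-1|$ in (3), we get
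$$|Z_i(\mathbf p)/Z_i(\mathbf p^*)-1|\le A^2\|\mathbf p-\mathbf p^*\|_1 .$$
For suitable $t=O(\log(R/\varepsilon))$, all these ratios lie in $[e^{-\sigma\varepsilon},e^{\sigma\varepsilon}]$. Then $d(\Phi(\mathbf p),\mathbf p^*)\le\varepsilon$. ∎

### A.2 Proof of Lemma 2

Assume $W=1$. The CES prices have spread at most $R^{\rho/\sigma}\le R$. The linear prices also have spread at most $R$, since each good maximizes value per unit price for some buyer. So all prices are at least $\pi=1/(mR)$.

Choose $K=O(\varepsilon^{-1}\ln(mR))$ with $\pi(1+\varepsilon/4)^K>1$, and put $\eta=\varepsilon/(2K)$. The hypothesis on $\rho$ ensures that $me^{-\rho\eta}\le\varepsilon\pi/4$.

Call $l$ *best* for $i$ if it maximizes $v_{il}/p_l^*$. Call $j$ *nearly best* for $i$ if $v_{ij}/p_j\ge e^{-\eta}\max_lv_{il}/p_l$. In the linear equilibrium, buyers buy only best goods. In the CES equilibrium, their total spending on goods that are not nearly best is at most $me^{-\rho\eta}\le\varepsilon\pi/4$.

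Let $\delta_j=\ln(p_j/p^*_j)$. If $l$ is best and $j$ is nearly best for the same buyer, then
$$e^{\delta_l}\frac{v_{il}}{p_l}\ge e^{\delta_j}\frac{v_{ij}}{p_j}\ge e^{\delta_j-\eta}\frac{v_{il}}{p_l},\qquad\text{so}\qquad\delta_l\ge\delta_j-\eta.\tag{4}$$

Let $J_s=\{j:\delta_j\ge s\}$, and write $p(J)=\sum_{j\in J}p_j$. The buyers with a nearly best good in $J_s$ have total budget at least $p(J_s)-\varepsilon\pi/4$. By (4), they spend all of it on $J_{s-\eta}$ in the linear equilibrium. If $s\ge\varepsilon/2$ and $J_s\neq\emptyset$, it follows that
$$p^*(J_{s-\eta})\ge e^sp^*(J_s)-\varepsilon\pi/4\ge(1+\varepsilon/4)\,p^*(J_s).$$
If $J_\varepsilon$ were nonempty, $K$ applications would give $p^*(J_{\varepsilon/2})>1$, which is impossible.

Similarly, let $J'_s=\{j:\delta_j\le-s\}$. The buyers with a best good in $J'_s$ have total budget at least $p^*(J'_s)$. By (4), their nearly best goods lie in $J'_{s-\eta}$. Hence $p(J'_{s-\eta})\ge e^sp(J'_s)-\varepsilon\pi/4$, and the same argument shows that $J'_\varepsilon$ is empty. ∎

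### A.3 Proof of Lemma 3

Write $p_u=2^{2tL}q_u$ for $u\in U_t$, and $p_0=2^{(2T+2)L}q_0$. Let $\xi_j=\log q_j$.

**Step 1: stray pairs are negligible.** All non-stray weights lie in $[1/A,A]$ for some $A=2^{O((T+1)L)}$. Also $W=2^{O((T+1)L)}$. Since $p_jD_j\le W$, every price is at most $2W$.

For a lower bound, note that each good has a non-stray buyer with budget at least 1, namely its pass move or the banker.

- If $\rho>0$, take the cheapest good $j$. That buyer spends a fraction at least $1/(NA^2)$ on it, so $p_j\ge1/(2NA^2)$.
- If $\rho<0$, then $Z_i\le NA(2W)^{|\rho|}$ for all $i$. So $2\ge D_j\ge p_j^{-\sigma}/\big(NA^2(2W)^{|\rho|}\big)$ for all $j$.

In both cases $|\log p_j|=O((T+1)L)$ for all $j$, independently of $M$.

Each stray term of $Z_i$ is therefore at most $2^{-M+O((T+1)L)}$ times the numeraire term $a_{i0}p_0^{-\rho}$. For large $C$ we conclude:

- (i) the stray terms of each $Z_i$ sum to at most its numeraire term;
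- (ii) the stray spending on each good is at most $2^{-L}$.

**Step 2: the numeraire.** By (ii), the banker spends at least half her budget on the numeraire. All other budgets together are at most hers, because $N\le2^L$. Since $\frac12\le D_0\le2$, we obtain $|\xi_0|\le2$.

**Step 3: the gate.** We show that every position $u$ satisfies
$$|\xi_u-G_u|\le E,\qquad\text{where}\quad G_u=\max_{y:\,\mathrm{par}(y)=u}\ \min\Big\{\kappa_y,\ \min_{z\in\mathrm{ch}(y)}\alpha\,\xi_z\Big\}.\tag{5}$$
Pass moves are included, and a minimum over no children is $+\infty$. The caps give $G_u\le H$, and the pass move gives $G_u\ge-H$. These bounds hold whatever the children's prices are.

Let $u\in U_{t-1}$, and let $y$ range over the moves with parent $u$. Substituting the weights and using (i),
$$2^{2\rho tL}Z_y=\zeta_y+2^{-L}q_u^{-\rho},\qquad \zeta_y=\sum_{z\in\mathrm{ch}(y)}q_z^{-\rho}+c_y\,2^{-\sigma\kappa_y}q_0^{-\rho},$$
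for some $c_y\in[1,2]$. Define $\bar q=(\sum_y1/\zeta_y)^{1/\sigma}$. Compare each sum with its largest term, and use $\rho=\sigma\alpha$ and $|\xi_0|\le2$. This gives
$$|\log\bar q-G_u|\le(\log N+2|\rho|+1)/\sigma=E-3/\sigma.\tag{6}$$
In particular $|\log\bar q|\le H+E$.

Buyer $y$ spends $2^{(2t-2)L}q_u^{-\rho}/(\zeta_y+2^{-L}q_u^{-\rho})$ on $u$. All other spending on $u$ is stray or comes from $Y_{t-1}$, so it totals at most $2^{-L}+N2^{(2t-3)L}$. Dividing by $p_u=2^{(2t-2)L}q_u$, we obtain $D_u=\phi(q_u)$, where
$$\phi(q)=\frac\delta q+\sum_y\frac1{q^\sigma\zeta_y+2^{-L}q}\qquad\text{for some }0\le\delta\le2N2^{-L}.$$

Hold $\delta$ and the $\zeta_y$ at their actual values. Then $\phi$ is a decreasing function of $q$. The choice of $L$ gives $\delta/\bar q\le\frac18$ and $2^{-L}\bar q\le\frac18$.

- At $q=8^{1/\sigma}\bar q$, we have $\phi(q)\le\frac18+\frac18<\frac12$.
- At $q=8^{-1/\sigma}\bar q$, each denominator in the sum is at most $\frac18\bar q^\sigma\zeta_y+\frac18\le\frac14\bar q^\sigma\zeta_y$, because $\bar q^\sigma\zeta_y\ge1$. So $\phi(q)\ge4>2$.

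Hence $|\xi_u-\log\bar q|\le3/\sigma$. Together with (6), this proves (5).

**Step 4: propagation.** Put $h_t=\gamma^{T-t}H-(T-t+1)E$, so that $\Delta\le h_t\le H$. We show by downward induction that $V(u)\xi_u\ge h_t$ for $u\in U_t$. For a leaf, $G_u=HV(u)$, and (5) applies.

Let $u\in U_{t-1}$. By induction, for each $z\in U_t$ the number $\alpha\xi_z$ has sign $\mathrm{sgn}(\alpha)V(z)$ and absolute value at least $\gamma h_t$.

- If $V(u)=1$, some original move has $\alpha\xi_z\ge\gamma h_t$ for all its children. Its cap is $H$, so $G_u\ge\gamma h_t$.
- If $V(u)=-1$, every original move has a child with $\alpha\xi_z\le-\gamma h_t$. The pass move has cap $-H$, so $G_u\le-\gamma h_t$.

By (5), $V(u)\xi_u\ge\gamma h_t-E\ge h_{t-1}$. Finally, $\xi_u=\log p_u$ for $u\in U_0$. ∎

### A.4 Proof of Proposition 1

**The game.** Let $\alpha\ne0$, and write $\mathcal L$ as in (1). Take the strings $(w,y_1,z_1,\dots,y_t,z_t)$ as positions and the strings $(w,y_1,z_1,\dots,y_t)$ as moves. The parent of a move deletes its last block, and its children append one block.

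For $\alpha>0$, use the $y$'s as the existential blocks and the $z$'s as the universal blocks. For $\alpha<0$, use the $y$'s as all the blocks and let the leaves ignore the $z$'s. The recursion then reads $V(u)=\max_y(-V(uyz))$, which evaluates (1) because the number of blocks is even.

In both cases a leaf has value $+1$ exactly when $F$ holds, and $V(w)=1$ exactly when $w\in\mathcal L$. From now on $T$ denotes the depth of this game. It is $\mathrm{poly}(k)$, and it is $O(\log k)$ when $0<|\alpha|<1$.

**Case $\alpha<1$, $\alpha\neq0$.** Apply Lemma 3 with a large constant $\Delta$. Since $\log N$ and $\gamma^{-T}$ are $\mathrm{poly}(k)$, we may take $H,L,M$ to be $\mathrm{poly}(k)$.

Replace each buyer by as many unit-budget copies as her budget. This does not change total demand. Within a layer all moves have the same number of copies, so a circuit of size $\mathrm{poly}(k)$ recovers the move from a buyer's index.

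It remains to construct contexts. The *role* of a buyer records her layer, her kind (original, pass or banker) and her cap. There are $O(T)$ roles, and computing a role takes at most one evaluation of $F$.

Fix a role and a good $j$. Either all buyers with this role are stray for $j$, or the non-stray ones are exactly those whose string agrees with that of $j$ on a prescribed, possibly empty, prefix. In the first case set $\log a_{ij}=-M$. In the second case set
$$\log a_{ij}=(\text{the prescribed log-weight})-(M+\lceil\log A\rceil)\cdot(\text{number of disagreeing bits}),$$
with $A$ as in A.3. These weights meet the requirements of Lemma 3.

Pad all strings to a common length $Q^2$. Then
$$\log a_{ij}=\sum_{c=1}^{Q^2}\omega_c(\text{role of }i,\ \text{bit }c\text{ of the string of }i;\ j),$$
where the $\omega_c$ are efficiently computable and polynomially bounded. Let $b_i$ be $1/Q$ times the concatenation, over $c$, of the indicator vectors of the pair (role, bit $c$). Then $\|b_i\|_2=1$.

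Fill $g_j$ with the corresponding values of $\omega_c$, scaled, shifted and rounded. For any polynomially bounded $K$, we can thus make $\langle b_i,g_j\rangle$ equal to $\rho^{-1}\ln a_{ij}-K$, up to an arbitrarily small constant error.

Now $\ln(1+e^x)=e^x(1-O(e^x))$ as $x\to-\infty$. For a sufficiently large $K=\mathrm{poly}(k)$, each $v_{ij}^\rho$ is therefore within a factor $\sqrt2$ of $e^{-\rho K}a_{ij}$. At any prices, the spending fractions of the softplus market are then within a factor 2 of those given by the weights $a_{ij}$. So its equilibrium prices satisfy the hypothesis of Lemma 3, and $V(w)\log p^*_w\ge\Delta$. The market has size $\mathrm{poly}(k)$.

**Case $\alpha=0$.** Here $w\in\mathcal L\iff\exists y\,F(w,y)$. The buyers are the pairs $(w,y)$, and the goods are the strings $w$ and a numeraire. Buyer $(w,y)$ has weight 1 on the numeraire, and weight 1 on $w$ if $F(w,y)$ holds. Her other weights are at most $2^{-M}$.

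Realize these weights as above, with $F(w,y)$ as the role and exponent 1 in place of $\rho$. Each price is a sum of spending fractions that do not depend on prices. For $M\ge k$, we get $p_w^*\ge1/6$ if $w\in\mathcal L$, and $p^*_w\le2n2^{-M}$ otherwise. A large $M=\mathrm{poly}(k)$ gives the claim.

**Case $\alpha=1$.** We construct an equilibrium explicitly.

*Types.* The good types are the positions and a numeraire $0$, and we put $U_{T+1}=\{0\}$. The buyer types are the following.

- The original moves.
- For each leaf, a *terminal* move in $Y_{T+1}$, whose parent is that leaf and whose only child is $0$.
- A banker, who has no parent and whose only child is $0$.

Let $N$ be the total number of types, and let $K$ be the least power of two with $K\ge200N$. Make $K^{2t}$ copies of each type in $U_t$, $K^{2t-1}$ copies of each type in $Y_t$, and $K^{2T+2}$ copies of the banker.

*Contexts.* Give each type two labels. A position has its own name and the name of the move above it. A move has its parent's name and its own name. The exception is that the numeraire, the terminal moves and the banker all have the same second label $*$. Missing labels are filled with symbols that match nothing on the other side of the market.

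A good is then the parent of a buyer exactly when their first labels agree. It is her child exactly when their second labels agree.

Let $\delta=0.01/(T+1)$. Encode labels by $\ell$ bits, and regard them as polynomials of degree less than $\ell$ over $\mathbb F_Q$, where $Q$ is the least power of 4 with $Q\ge\ell/\delta$. For a label $\lambda$, let $e_\lambda\in\mathbb Q^{Q^2}$ be the indicator vector of its graph, divided by $\sqrt Q$. These are unit vectors, and distinct labels have inner product in $[0,\delta]$.

A type with labels $(\lambda,\mu)$ receives the context
$$g=\big(\tfrac35e_\lambda,\tfrac45e_\mu\big)\ \text{ if it is a good},\qquad b=\big(\tfrac45e_\lambda,\tfrac35e_\mu\big)\ \text{ if it is a buyer}.$$
The exception is a terminal move at a leaf of value $-1$, which receives $(\frac35e_\lambda,\frac45e_\mu)$. All contexts have norm 1.

Let $h(x)=\ln\ln(1+e^x)$, so that $0<h'\le1$. Up to an additive error in $[0,\delta]$, the log-values $\ln v_{yj}$ are as follows.

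| | parent | child | any other good |
|---|---|---|---|
| terminal move at a leaf of value $-1$ | $h(0.36)$ | $h(0.64)$ | $h(0)$ |
| every other buyer | $h(0.48)$ | $h(0.48)$ | $h(0)$ |

Numerically, $\theta:=h(0.64)-h(0.36)\in(0.17,0.18)$ and $h(0.48)-h(0)>0.32$.

*Prices.* Set $\xi_0=0$, and define from the deepest layer upwards
$$\beta_y=\max_{z\in\mathrm{ch}(y)}(\ln v_{yz}-\xi_z),\qquad\xi_u=\max_{y:\,\mathrm{par}(y)=u}(\ln v_{yu}-\beta_y).\tag{7}$$
Up to an error $\delta$, a leaf has $\xi_u=0$ if $V(u)=1$ and $\xi_u=-\theta$ otherwise. Up to an error $\delta$, every other position has $\xi_u=\max_y\min_z\xi_z$. Hence, for every position, $\xi_u$ is within $0.01$ of $0$ if $V(u)=1$, and within $0.01$ of $-\theta$ otherwise.

Price each copy of type $j$ at $ce^{\xi_j}$, where $c$ makes the prices sum to $W$. Both $W$ and the sum of $e^{\xi_j}$ over all copies lie between $K^{2T+2}$ and $1.005\,K^{2T+2}$. Thus $|\ln c|\le0.01$, and all prices lie in $[\frac12,2]$.

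*Optimal goods.* Buyer $y$ ranks goods by $\ln v_{yj}-\xi_j$.

- Her best child attains $\beta_y\ge h(0.48)-0.01>h(0)+0.31$.
- Her parent $u$ attains at most $\beta_y$, with equality if $y$ attains the maximum defining $\xi_u$ in (7).
- Any other good attains at most $h(0)+\delta+\theta+0.01\le h(0)+0.2$.

So a best child is always optimal for her. Her parent is also optimal when she attains that maximum.

*Market clearance.* Process $t=0,\dots,T$ in order, spreading spending evenly over copies. The copies of a type $u\in U_t$ are together worth between $K^{2t}/2$ and $2K^{2t}$. So far they have received at most $K^{2t-1}$, from the one move above $u$.

Let a move attaining the maximum in (7) buy the rest of $u$. Its total budget $K^{2t+1}$ suffices. Then let every move in $Y_{t+1}$ spend its remaining money on a best child. At the end, let the banker spend her budget on the numeraire.

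All budgets are now spent on optimal goods, and every good other than the numeraire is exactly sold. Since the prices sum to $W$, the numeraire is exactly sold as well. By uniqueness, these are the equilibrium prices.

Therefore $\ln p_w^*\ge-0.02$ if $w\in\mathcal L$, and $\ln p_w^*\le-0.15$ otherwise. Take $\tau=-0.15$. The contexts are computed from indices by circuits of size $\mathrm{poly}(k)$. ∎

### A.5 Proof of Theorem 1

Hardness follows from Proposition 1. For membership we may assume $\varepsilon<1$. It suffices to compute $\ln p_j^*$ within $\varepsilon/3$. Take $R=e^{2S}$.

**Case $\alpha\le-1$.** Lemma 1 requires polynomially many rounds, and all logarithms of prices stay polynomially bounded. Each round increases existing errors by at most a constant factor, so polynomially many bits of precision suffice.

An entry of one iterate is obtained from the previous iterate by two nested sums, with indices of polynomial length. Evaluate it recursively, recomputing earlier entries whenever they are needed. The recursion has polynomial depth and uses polynomial space at each level.

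**Case $\alpha=1$.** By Lemma 2, we may pass to a CES market with $\rho=\mathrm{poly}(S/\varepsilon)$. Its map $\Phi$ contracts by the factor $\rho/(1+\rho)$, and the starting distance is $O(S)$. Polynomially many rounds suffice, and the same recursion applies.

**Case $|\alpha|<1$.** We use Stockmeyer's theorem [24], which relativizes. Given $\eta>0$ and a circuit with gates for an oracle $O$, the number of its satisfying assignments can be approximated within a factor $1+\eta$ deterministically, in time polynomial in the circuit size and $1/\eta$, using a $\Sigma_2^{p,O}$ oracle. The algorithm does not depend on $O$.

Consider a sum of exponentially many positive terms that are efficiently computable with $O$ and have polynomially bounded logarithms. After scaling and rounding, it is such a count: we count the pairs $(i,c)$ in which the positive integer $c$ is at most the $i$th term.

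Store each log-price with a fixed polynomial number of bits. Let $O$ be the set of true statements of the form "bit $s$ of entry $j$ of the current iterate equals $c$". Apply Stockmeyer's theorem to both sums in (2). This defines a next iterate within $\eta$ of the image under $\Phi$. Its bit statements are decided in a fixed level of $\mathrm{PH}^O$, in time $\mathrm{poly}(S/\eta)$.

Such a computation can be arranged to make a single oracle query, as its last step. To do so, first make all quantified choices, then guess all oracle answers, and finally choose one answer universally for verification. A negative answer is verified by asking about the opposite bit value.

Replace this last query by the same procedure for the preceding round. Each round then adds $O(1)$ alternations and $\mathrm{poly}(S/\eta)$ time. By Lemma 1, $O(\log(S/\varepsilon))$ rounds suffice. The accumulated error is at most $\eta/(1-|\alpha|)$, so $\eta=\Theta(\varepsilon)$ is enough. This places the problem in $\Sigma_{\log}$.

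For $\alpha=0$ the map $\Phi$ is constant. One round suffices, so the problem lies in PH. ∎

### A.6 Proof of Theorem 2

Clearly (a) implies (b).

Assume (b), and let $\mathcal L\in\mathcal C_\alpha$. Take the market of Proposition 1 with $\varepsilon=1/8$, which is unit-norm if $\alpha=1$. Take a $\frac1{20}$-accurate network for it of size $\mathrm{poly}(k)$. On input $w$, compute the context of good $w$, evaluate the network, and compare the result with $\tau+1/16$. This is a polynomial-size circuit for $\mathcal L$ on inputs of length $k$. Hence (c) holds.

Assume (c). Then $\mathrm{NP}\subseteq\mathrm{P/poly}$. Consequently $\mathrm{PH}\subseteq\mathrm{P/poly}$, and NP search problems have polynomial-size circuits [1]. The output bits of the algorithms in A.5 are decidable in $\mathcal C_\alpha$, or in PH when $\alpha=0$. So they have circuits of size $\mathrm{poly}(S/\varepsilon)$.

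Hardwire the market into these circuits. Given the context of a good, first find an index $j$ with that context, which is an NP search problem. Then compute the approximation to $\ln p_j^*$. Goods with equal contexts have equal prices, so any such index will do. Finally, simulate the Boolean gates by ReLU units and assemble the output bits in a linear layer. This proves (a). ∎

### A.7 Proof of Corollary 1

For explicit input, $\log R$ is at most linear in the input length. One application of $\Phi$, to inverse-polynomial accuracy in the logarithms, is in NC. By Lemma 1, logarithmically many applications suffice when $|\alpha|<1$. For $\alpha\le-1$, Lemma 1 gives a polynomial-time algorithm, using polynomially many bits of precision as in A.5.

For hardness, evaluating a layered monotone circuit with alternating AND and OR layers is P-complete [14]. Complementing alternate layers turns it into a layered NOR circuit. When $\alpha<0$, a position with a single move computes the NOR of that move's children. So the circuit is a layered game.

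Apply Lemma 3 with $\gamma=1$, $\Delta=2$ and all stray weights equal to $2^{-M}$. Choose $H,L,M$ polynomially bounded and divisible by the numerator of $\rho$. Then all budgets and all values $v_{ij}=a_{ij}^{1/\rho}$ are powers of two with polynomially bounded integer exponents. They can be written down in logarithmic space. The price of the output gate is at least 4 or at most $1/4$, according to its value. ∎

### A.8 Proof of Proposition 2

Run the iteration of Lemma 1, which has $T=O(\log(R/\varepsilon))$ rounds, with sampled sums. In each round:

1. Draw $K$ goods uniformly and independently. For every buyer $i$, define $\hat Z_i$ as $m/K$ times the sum of the sampled terms of $Z_i$.
2. Draw $K$ buyers uniformly and independently. Replace the sum over buyers in (2) by $n/K$ times the sum of $B_ia_{ij}/\hat Z_i$ over this sample.

The spread bounds of A.1 hold for the sampled maps by the same argument. So the terms of each sum have spread $R^{O(1)}$. Apply Hoeffding's inequality conditionally on all earlier samples, with a union bound over all buyers, goods and rounds. Since $n,m\le2^S$, some $K=\mathrm{poly}(S,R,T,1/\eta)$ makes every estimate accurate within a factor $e^{\pm\eta}$, except with probability $2^{-S}$.

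The maps have constant Lipschitz bounds. The final sampled iterate $\hat{\mathbf p}$ is therefore within $2^{O(T)}\eta$ of the exact one. So $1/\eta=\mathrm{poly}(R/\varepsilon)$ suffices.

We store only the sampled contexts and the values $\hat Z_i$ of the sampled buyers. Any iterate can then be evaluated at any good's context from $O(TK)$ values. Hence both the construction and the evaluation take polynomial time, and finite precision can be absorbed into $\eta$.

Use one further sample of goods to estimate $Z_i(\hat{\mathbf p})$, and set $\hat x_{ij}=B_ia_{ij}\hat p_j^{-\sigma}/\hat Z_i$. Since $x^*_{ij}=B_ia_{ij}(p^*_j)^{-\sigma}/Z_i(\mathbf p^*)$, reducing the target error by a constant factor gives error at most $\varepsilon$ in all log-prices and log-allocations. The evaluation procedures convert to ReLU networks as in A.6.

After the rescalings of Section 5, prices and allocations are within $e^{\pm2\varepsilon}$ of equilibrium. Utilities are monotone and homogeneous, so LFW and LNW are each within $2\varepsilon$ of their common equilibrium value. Hence $\mathrm{NG}\le4\varepsilon$. ∎

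### A.9 Proof of Proposition 3

Let $G:\{0,1\}^k\to\{0,1\}^{2k}$ be a pseudorandom generator. The buyers are the seeds $i$, and the goods are the strings $j\in\{0,1\}^{2k}$. Using the unit vectors of A.4 with $\delta=1/200$, set $b_i=e_{G(i)}$ and $g_j=e_j$. Then $v_{ij}/\ln2$ equals $r=\ln(1+e)/\ln2\in(1.89,1.9)$ if $j=G(i)$, and lies in $[1,e^\delta]$ otherwise.

Describe prices by their multiple $\boldsymbol\pi$ that has mean 1. Up to an additive constant, LFW equals
$$\Lambda(\boldsymbol\pi)=\mathbb E_i\ln\max_j\frac{v_{ij}}{\pi_j\ln2}.$$
Let $\boldsymbol\pi^\circ$ be proportional to $r$ on the image of $G$ and to 1 elsewhere. For $k\ge8$, we have $\Lambda(\boldsymbol\pi^\circ)\le\delta+2^{-k}\le0.01$.

Suppose a network's prices $\boldsymbol\pi$ have Nash Gap at most $0.1$ with some allocation. The same allocation has nonnegative Nash Gap with $\boldsymbol\pi^\circ$. Hence $\Lambda(\boldsymbol\pi)\le0.11$.

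All values are at least $\ln2$, so $\min_j\pi_j\ge e^{-0.11}>0.89$. By Markov's inequality, a uniformly random good satisfies
$$\Pr_j[\pi_j>1.5]\le0.11/0.61<0.19.$$
On the other hand, $\min_j\pi_j\le1$, so each buyer's term in $\Lambda$ is nonnegative. That term exceeds $\ln(1.89/1.5)>0.23$ when $\pi_{G(i)}\le1.5$. Therefore
$$\Pr_i[\pi_{G(i)}>1.5]\ge1-0.11/0.23>0.52.$$

The test $\pi_j>1.5$ compares the network's output with a fixed threshold. We may take this threshold to be the largest output among goods with $\pi_j\le1.5$, so it has polynomially many bits. A polynomial-size network thus yields a polynomial-size circuit that distinguishes the output of $G$ from uniform with advantage greater than $0.3$. This is impossible for all large $k$. ∎
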